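# A Short Proof that Neighbor Attention Is as Expressive as $k$-WL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order graph transformers compute attention between $k$-tuples of nodes. Zhou, Yu and Wang showed that a sparse variant, neighbor attention, is exactly as expressive as the $k$-Weisfeiler–Lehman ($k$-WL) test. The known proofs flatten attention into an average, encode the colors so that averages can be decoded, and rebuild this code after every round. In this paper, we give a proof that needs no code. On arbitrary scalar features, a neighbor attention layer with one parameter and a linear output map performs exactly one $k$-WL iteration whenever the parameter is large enough. The argument uses only the quotient rule and a comparison of growth rates. It also yields the companion theorem for dense transformers with tuple indices.

## 1 INTRODUCTION

Transformers are now widely used in graph learning, and their expressive power is usually measured against the $k$-WL hierarchy (Cai et al., 1992). To climb this hierarchy, higher-order transformers take $k$-tuples of nodes as tokens (Kim et al., 2022; Müller and Morris, 2024). Zhou et al. (2024) introduced *neighbor attention*, in which head $j$ sees only the tuples obtained by replacing the $j$-th entry of the query. Their main theorem states that this model is exactly as expressive as $k$-WL, at a cost of $O(n^{k+1}kd)$ per layer for $n$ nodes and width $d$.

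The substance of the theorem is that a layer can hash multisets of colors injectively. Zhou et al. make the attention uniform and import the hash from Maron et al. (2019), where it rests on multisymmetric power sums and universal approximation. Shorter complete proofs follow from the digit code of Xu et al. (2019) or the rationally independent features of Bravo et al. (2024). All three must deal with the fact that an average forgets its multiset unless the features have a special form. Each therefore designs such a form, proves that averages can be decoded, and proves that the network can restore the form for the next round.

**Our Work.** We let the softmax do the hashing, which removes the need for a special form. Table 1 compares the arguments.

- In Section 3, we obtain the main theorem of Zhou et al. from one explicit layer. The construction has $k$ heads, width one, linear output maps, and one layer per $k$-WL iteration.
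- In Section 4, we derive their simulation theorem for dense transformers with tuple indices, for both softmax and ReLU attention.

The proofs are in Appendix B and use no result beyond elementary calculus. The ability of softmax to separate its inputs has been observed in other settings (Kajitsuka and Sato, 2024; Furuya et al., 2024; Stoll et al., 2025). Appendix A explains what we owe to these works.

**Table 1.** Ingredients of complete proofs that neighbor attention reaches $k$-WL. The second and third arguments were given for sum aggregation, and they carry over to uniform attention.

| Argument | Special form of the features | Restored after each round by | Tools |
|---|---|---|---|
| Zhou et al. (2024), via Maron et al. (2019) | vectors of monomials | an MLP approximating a polynomial map | multisymmetric power sums, universal approximation |
| After Xu et al. (2019) | powers of a large base | an MLP used as a lookup table | digit expansions, interpolation by MLPs |
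| After Bravo et al. (2024) | linearly independent over $\mathbb Q$ | an analytic activation at a generic scale | identity theorem, countability, growth rates |
| This paper | none | nothing to restore | quotient rule, growth rates |

## 2 PRELIMINARIES AND BACKGROUND

We recall the test and the model, following the conventions of Zhou et al. (2024). A graph has node set $[n]$ and may carry attributes. A tuple $v\in[n]^k$ is always considered together with its graph, so two tuples being compared may come from different graphs. For $j\in[k]$, let $\mathcal N_j(v)$ be the set of the $n$ tuples that agree with $v$ outside position $j$.

**The $k$-WL test.** The initial color $c^0(v)$ is the isomorphism type of $v$. It records the equalities, adjacencies and attributes among the entries of $v$. Colors are updated by

$$
c^{t+1}(v)=\mathrm{Hash}\Big(c^t(v),\ \big(\{\!\{c^t(u):u\in\mathcal N_j(v)\}\!\}\big)_{j\in[k]}\Big), \tag{1}
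$$

where Hash is injective. The test *distinguishes* two graphs if their multisets of colors differ for some $t$.

**Definition 2.1.** Features $x$ *represent* $c^t$ on a family of graphs if $x_v=x_w\iff c^t(v)=c^t(w)$ for all tuples $v,w$ of graphs in the family.

**Neighbor attention.** The input features are any vectors in $\mathbb R^d$ that represent $c^0$. Head $j\in[k]$ has affine query, key and value maps $Q_j,K_j,V_j$. A layer computes

$$
h_j(v)=\frac{\sum_{u\in\mathcal N_j(v)}e^{\langle Q_j(x_v),K_j(x_u)\rangle}\,V_j(x_u)}{\sum_{u\in\mathcal N_j(v)}e^{\langle Q_j(x_v),K_j(x_u)\rangle}},
\qquad
x'_v=f\big(x_v,h_1(v),\dots,h_k(v)\big). \tag{2}
$$

Here $f$ is the output MLP, and its first argument is the residual connection. Linear maps count as MLPs, since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$.

A network ends with a readout that depends only on the multiset of final features, such as a tuple-wise MLP followed by a sum. It *distinguishes* two graphs if its outputs on them differ.

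## 3 EXPRESSIVE POWER OF NEIGHBOR ATTENTION

In this section, we state the main theorem and describe the layer that proves it. The proofs are in Appendix B.1.

**Theorem 3.1** (Zhou et al., 2024, Theorem 4.2). *Two graphs are distinguished by some neighbor attention network with $k$ heads, residual connections and output MLPs if and only if they are distinguished by $k$-WL. Moreover:*

*(a) In every such network, tuples with the same color $c^t$ have the same feature after $t$ layers.*

*(b) For every finite family of $n$-node graphs and every $T$, there is a $T$-layer network whose features after $t$ layers represent $c^t$, for all $t\le T$.*

*(c) The attention in each layer takes $O(n^{k+1}kd)$ time.*

The family in (b) may be a pair of graphs with arbitrary attributes, as in the original proof. It may also consist of all $n$-node graphs over a finite set of attributes.

**The Layer.** For a nonempty finite multiset $A$ of real numbers, define

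$$
Z_A(\theta)=\sum_{a\in A}e^{\theta a},
\qquad
m_A(\theta)=\frac{Z_A'(\theta)}{Z_A(\theta)}=\frac{\sum_{a\in A}a\,e^{\theta a}}{\sum_{a\in A}e^{\theta a}}.
$$

Given scalar features $x$, write $A_j(v)=\{\!\{x_u:u\in\mathcal N_j(v)\}\!\}$. Give every head the query $Q_j(x)=\theta$ and the key and value $K_j(x)=V_j(x)=x$. Then $h_j(v)=m_{A_j(v)}(\theta)$, so the following update is an instance of (2):

$$
x'_v=x_v+\sum_{j=1}^k\theta^{\,j}\,m_{A_j(v)}(\theta). \tag{3}
$$

This is the usual additive residual connection with the output projection $(\theta,\dots,\theta^k)$.

**Proposition 3.2.** *Suppose that scalar features $x$ represent $c^t$ on a finite family of $n$-node graphs. Then the features $x'$ in (3) represent $c^{t+1}$ for all sufficiently large $\theta$. The same holds with $Z$ in place of $m$.*

The conclusion has the same form as the hypothesis, so the layers can be stacked directly. The idea is that two different multisets change the output of a head by an amount of order $e^{a\theta}$ for some real $a$. The factors $\theta^j$ give the heads different growth rates, so these changes cannot cancel.

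It matters that $\theta$ is large but finite. The multisets $A=\{\!\{0,2,3\}\!\}$ and $B=\{\!\{1,1,3\}\!\}$ have the same mean ($\theta=0$) and the same maximum ($\theta=\infty$), whereas $m_A(\theta)-m_B(\theta)\sim-e^{-\theta}$.

**Graphs of All Sizes.** Since $n$ does not appear in the weights, the same layer gives slightly more than Theorem 3.1 asks for.

**Corollary 3.3.** *Let $k\ge2$. Then Theorem 3.1(b) holds for every countable family of graphs of arbitrary sizes. In each layer, once the earlier layers are fixed, all but countably many $\theta$ work.*

## 4 DENSE TRANSFORMERS WITH TUPLE INDICES

In a *dense* layer, the sums in (2) run over all $n^k$ tuples of the graph. Each token carries its index $v\in[n]^k$ and passes through an input MLP before the attention. In the *ReLU variant*, the normalized exponential weights are replaced by the ReLU of the scores. The *latent dimension* is the dimension of the queries and keys of a head.

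**Theorem 4.1** (Zhou et al., 2024, Theorem 3.3). *Suppose that the tokens are $(y_v,v)\in\mathbb R^{d+k}$, where $y$ represents $c^t$ on a finite family of $n$-node graphs. One dense layer with $k$ heads, latent dimension $k+1$, input and output MLPs and a residual connection can approximate arbitrarily well tokens $(x'_v,v)$ in which $x'$ represents $c^{t+1}$. The ReLU variant can output such tokens exactly.*

The proof in Appendix B.2 selects $\mathcal N_j(v)$ with a quadratic penalty on the indices and then applies Proposition 3.2. It also shows that rounding in the output MLP makes the softmax version exact.

## 5 CONCLUDING REMARKS

We have shown that the softmax in neighbor attention already computes the hash required by $k$-WL. Neither a color code nor the approximation power of MLPs is needed for the main theorem.

Like the original theorem, our result is stated in exact real arithmetic. We give no bound on $\theta$, and the gaps between features may be very small. When explicit precision bounds are wanted, digit codes remain the better tool. We have not revisited the results of Zhou et al. on their other architectures.

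### References

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

Barceló, P., Kozachinskiy, A., Lin, A. W., and Podolskii, V. (2024). Logical languages accepted by transformer encoders with hard attention. *ICLR*.

Bravo, C., Kozachinskiy, A., and Rojas, C. (2024). On dimensionality of feature vectors in MPNNs. *ICML*. arXiv:2402.03966.

Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410.

Furuya, T., de Hoop, M. V., and Peyré, G. (2024). Transformers are universal in-context learners. arXiv:2408.01367.

Grohe, M. (2021). The logic of graph neural networks. *LICS*.

Kajitsuka, T. and Sato, I. (2024). Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*. arXiv:2307.14023.

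Kim, J., Nguyen, T. D., Min, S., Cho, S., Lee, M., Lee, H., and Hong, S. (2022). Pure transformers are powerful graph learners. *NeurIPS*.

Li, G., Xiong, C., Thabet, A., and Ghanem, B. (2020). DeeperGCN: All you need to train deeper GCNs. arXiv:2006.07739.

Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. (2019). Provably powerful graph networks. *NeurIPS*.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. (2019). Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*. arXiv:1810.02244.

Müller, L. and Morris, C. (2024). Aligning transformers with Weisfeiler–Leman. *ICML*. arXiv:2406.03148.

Sanford, C., Hsu, D., and Telgarsky, M. (2023). Representational strengths and limitations of transformers. *NeurIPS*.

Stoll, T., Müller, L., and Morris, C. (2025). Generalizable insights for graph transformers in theory and practice. *NeurIPS*. arXiv:2511.08028.

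Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*. arXiv:1810.00826.

Zhou, C., Yu, R., and Wang, Y. (2024). On the theoretical expressive power and the design space of higher-order graph transformers. *AISTATS*. arXiv:2404.03380.

## A RELATED WORK

**Simulating WL by Sums.** Xu et al. (2019) and Morris et al. (2019) established the correspondence between message passing and WL. Our proof of Theorem 3.1(a) is their standard induction. Amir et al. (2023) showed that one feature per node suffices with analytic non-polynomial activations and generic weights.

Bravo et al. (2024) gave a simple proof of that result, with one parameter per layer, and extended it to higher orders. Theirs is the simplest earlier self-contained argument we know, and it is the closest to ours in spirit. It also isolates a dominant term, and Corollary 3.3 borrows its way of excluding countably many parameters. However, its induction carries a second hypothesis, linear independence over $\mathbb Q$. This must be set up by a special input encoding, used to decode the sums, and restored by a lemma on the activation function. Our induction has no second hypothesis.

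**Higher-Order Transformers.** Kim et al. (2022) reach $k$-WL by approximating equivariant linear layers. Müller and Morris (2024) approximate normalized adjacency matrices by attention and then follow a sum-based construction of Grohe (2021). The model we study, the assignment of head $j$ to $\mathcal N_j$, and both theorems are due to Zhou et al. (2024). For dense attention, they use a trigonometric encoding of indices inspired by Sanford et al. (2023). The quadratic score that we use instead is a known device for matching positions; see, for example, Barceló et al. (2024).

**Softmax as a Separator.** The function $m_A$ is known as the Boltzmann operator, and Li et al. (2020) use it as an aggregator in graph networks. Kajitsuka and Sato (2024) show that it separates well-spaced inputs without repeated entries, and they combine it with a residual connection. Furuya et al. (2024, Lemma 1) show that a compactly supported probability measure is determined by its softmax averages over all directions and temperatures. The fact that $m_A\not\equiv m_B$ in Lemma B.1 is a special case of their result, which we prove directly. Stoll et al. (2025) use softmax to hash multisets in a simulation of generalized-distance WL, by way of the Lindemann–Weierstrass theorem.

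Our contribution is the layer (3) and its analysis by growth rates. A single parameter separates the multisets, keeps the $k$ heads and the residual apart, and works for arbitrary real features.

## B PROOFS

### B.1 Proofs for Section 3

We write $F\sim G$ if $F(\theta)/G(\theta)\to1$ as $\theta\to+\infty$.

**Lemma B.1.** *Let $A\ne B$ be multisets of $n$ real numbers. Each of $Z_A-Z_B$ and $m_A-m_B$ is asymptotic to a function of the form $b\,e^{a\theta}$, with $a,b\in\mathbb R$ and $b\ne0$.*

*Proof.* Call a finite sum $\sum_i b_ie^{a_i\theta}$ an *exponential sum*. After equal exponents are collected, either all coefficients vanish, or the sum is asymptotic to its nonzero term of largest exponent. The second case applies to $Z_A-Z_B$, whose coefficients are the differences of the multiplicities in $A$ and $B$.

The ratio $Z_A/Z_B$ is therefore not identically $1$. It equals $n/n=1$ at $\theta=0$, so it is not constant. By the quotient rule, $Z_A'Z_B-Z_AZ_B'$ is not identically zero. Hence

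$$
m_A-m_B=\frac{Z_A'Z_B-Z_AZ_B'}{Z_AZ_B}
$$

is a quotient of two nonzero exponential sums, and it is asymptotic to the quotient of their leading terms. $\square$

**Proof of Proposition 3.2.** Since $x$ represents $c^t$, rule (1) says that $c^{t+1}(v)=c^{t+1}(w)$ if and only if $x_v=x_w$ and $A_j(v)=A_j(w)$ for all $j$. Consider

$$
x'_v-x'_w=(x_v-x_w)+\sum_{j=1}^k\theta^{\,j}\big(m_{A_j(v)}(\theta)-m_{A_j(w)}(\theta)\big),
$$

and number the terms on the right $0,1,\dots,k$. If the new colors of $v$ and $w$ agree, all terms vanish.

If the new colors differ, Lemma B.1 shows that some term is not identically zero. It also shows that every such term, say term $j$, is asymptotic to $b_j\theta^je^{a_j\theta}$ with $b_j\ne0$, where $a_0=0$. Among these terms, the one with the lexicographically largest pair $(a_j,j)$ dominates all the others. Thus $x'_v\ne x'_w$ for all large $\theta$.

There are finitely many pairs $v,w$, so every sufficiently large $\theta$ works for all of them. The argument for $Z$ is identical. $\square$

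**Proof of Theorem 3.1.**

(a) The claim holds for $t=0$ by the choice of input. Suppose it holds for $t$, and let $c^{t+1}(v)=c^{t+1}(w)$. By (1), $v$ and $w$ have the same feature after $t$ layers and, for each $j$, the same multiset of features on $\mathcal N_j$. The output of (2) depends on nothing else.

(b) Map each input vector $y\in\mathbb R^d$ to the scalar $\sum_{i=1}^d s^iy_i$. Distinct vectors give distinct polynomials in $s$, so these scalars represent $c^0$ for all but finitely many $s$. Fix such an $s$. This linear map can be absorbed into the maps $K_j$, $V_j$ and $f$ of the first layer. Now apply Proposition 3.2 $T$ times, choosing $\theta$ for each layer in turn.

(c) Each of the $kn^k$ pairs of a head and a query needs $n$ inner products and a weighted sum of $n$ values, all of dimension $O(d)$. As in the original statement, this count leaves out the tuple-wise maps. In our network those maps cost $O(kd)$ per tuple, so the bound covers the whole layer.

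It remains to pass from tuples to graphs. By (a), graphs with equal multisets of colors have equal multisets of features, and hence equal outputs.

Conversely, suppose that $k$-WL distinguishes two graphs. If they have the same size, (b) gives a network for which their multisets of features differ. If their sizes differ, any network with scalar features has this property. Cancel the common elements of the two multisets, and choose $\tau$ below the largest remaining value and above all other remaining values. The readout $\sum_v\mathrm{ReLU}(x_v-\tau)$ then differs on the two graphs. $\square$

**Proof of Corollary 3.3.** Suppose that $x$ represents $c^t$ on the family. Lemma B.1 used $|A|=|B|$ only to show that $Z_A/Z_B$ is not constant. We check this directly for $A=A_j(v)\ne B=A_j(w)$.

Fix $l\ne j$. Exactly one tuple in $\mathcal N_j(v)$ has equal entries at positions $j$ and $l$, and its color records this equality. Hence the smallest positive multiplicity in $A$ is $1$, and likewise in $B$. If $Z_A/Z_B$ were constant, the multiplicities in $A$ and $B$ would be proportional and therefore equal. This contradicts $A\ne B$.

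The proof of Proposition 3.2 now shows that, whenever $c^{t+1}(v)\ne c^{t+1}(w)$, the difference $x'_v-x'_w$ is a nonzero function of $\theta$. It is real-analytic on $\mathbb R$, so its zeros are isolated and hence countable. There are countably many pairs $v,w$, so only countably many $\theta$ fail. Likewise, only countably many $s$ fail in the initial projection. $\square$

### B.2 Proof for Section 4

**Proof of Theorem 4.1.** Project $y$ linearly to scalars $x$ that represent $c^t$, as in the proof of Theorem 3.1(b). Fix $\theta$ large enough for both versions of Proposition 3.2.

A real function on a finite subset of $\mathbb R$ extends to a continuous piecewise linear function, which a ReLU MLP computes exactly. The input MLP can therefore supply $x_v$, $e^{\theta x_v}$, and $v_l,v_l^2$ for all $l\in[k]$. Put

$$
D_j(v,u)=\sum_{l\ne j}(v_l-u_l)^2,
\qquad
S_j(v)=\sum_{l\ne j}v_l^2.
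$$

Then $D_j(v,u)=0$ if $u\in\mathcal N_j(v)$, and $D_j(v,u)\ge1$ otherwise. For all real $\alpha,\beta,\gamma$,

$$
\alpha+\beta x_u-\gamma D_j(v,u)
=\Big\langle\big(\alpha-\gamma S_j(v),\ 1,\ (2\gamma v_l)_{l\ne j}\big),\ \big(1,\ \beta x_u-\gamma S_j(u),\ (u_l)_{l\ne j}\big)\Big\rangle .
$$

Both vectors are affine in the output of the input MLP, so this is an attention score of latent dimension $k+1$.

*Softmax attention.* Give head $j$ the score $\theta x_u-\gamma D_j(v,u)$ and the value $x_u$. The unnormalized weight of $u$ is $e^{\theta x_u}$ on $\mathcal N_j(v)$, and elsewhere it tends to $0$ as $\gamma\to\infty$. The output of the head thus tends to $m_{A_j(v)}(\theta)$, uniformly over the finitely many tuples.

*ReLU attention.* Give head $j$ the score $1-D_j(v,u)$ and the value $e^{\theta x_u}$. The ReLU of this score is the indicator of $\mathcal N_j(v)$, so the head outputs exactly $Z_{A_j(v)}(\theta)$.

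In both cases, output $x_v+\sum_j\theta^jh_j(v)$ together with the index $v$, which the residual connection carries. Proposition 3.2 gives the two claims. $\square$

To make the softmax version exact, choose disjoint closed intervals of positive length centered at the finitely many values $x'_v$. Append to the output MLP a continuous piecewise linear function that maps each interval to its center. For large $\gamma$, the layer then outputs $(x'_v,v)$ exactly, so no error accumulates over several iterations.
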